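# How accurate can the bootstrap be in cube root asymptotics?

Claude

*Autonomous unpublished manuscript*

**Quelle précision le bootstrap peut-il atteindre à la vitesse racine cubique ?**

**Abstract**

Léger and MacGibbon obtained a consistent bootstrap for Chernoff's modal estimator under assumptions that also supply a faster estimator. This paper shows that a faster estimator is unavoidable, and determines how much faster it must be. Consider any model of uniformly Lipschitz densities whose modal criteria have uniformly strongly concave, well separated peaks. Suppose that some method estimates the distribution of Chernoff's estimator at sample size $n$ to within $\epsilon_n\to0$, where $\epsilon_n\ge\exp(-n^{1/6})$. Its output can then be converted into an asymptotically normal estimator with asymptotic standard deviation at most $s\,n^{-1/3}\{768\log(1/\epsilon_n)\}^{-1/6}$, where $s$ bounds the scale of Chernoff's estimator. The constant 768 is best possible when the model may depend on $n$. On a fixed model, bootstrap error $O_P(n^{-\kappa})$ yields the estimation rate $n^{-(1+3\kappa)/(3+6\kappa)}$, and this exponent is best possible for every $\kappa>0$. The converse fails: no method is consistent at every symmetric unimodal Lipschitz density.

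*Key words and phrases:* Bootstrap; Chernoff's estimator; cube root asymptotics; minimax lower bound; percentile interval.

*MSC 2020:* Primary 62G09, 62G20; secondary 62C20.

**Résumé**

Sous des hypothèses de régularité, toute estimation uniformément convergente de la loi de l'estimateur de Chernoff fournit un estimateur plus rapide du paramètre. On détermine le gain ainsi garanti, avec sa constante exacte, et on montre que la réciproque est fausse.

## 1. INTRODUCTION

Chernoff's (1964) modal estimator is the centre of an interval of given length that contains the most observations. It is the prototype of the estimators of Kim and Pollard (1990), which converge at the rate $n^{-1/3}$ to the maximizer of a Gaussian process. The ordinary bootstrap is inconsistent for such estimators; see Abrevaya and Huang (2005), Léger and MacGibbon (2006) and Sen, Banerjee and Woodroofe (2010).

Léger and MacGibbon repaired the bootstrap for Chernoff's estimator when the population is smooth and symmetric. They resampled from a kernel estimate symmetrized about the sample median. Their basic interval has the nominal limiting coverage, while their percentile interval, of the same length, has limiting coverage one. They made two further observations. First, it seemed necessary for the parameter of the resampling distribution to converge faster than $n^{-1/3}$. Second, their assumptions made the estimator itself unattractive, because the median does better.

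The first observation cannot hold literally, since translating the resampling distribution does not change the law of the centred bootstrap estimator. Symmetry is not needed either. Consistent alternatives in cube root problems include subsampling (Delgado, Rodríguez-Poo and Wolf, 2001), smoothed bootstraps (Kosorok, 2008; Sen, Banerjee and Woodroofe, 2010) and the reshaped bootstrap of Cattaneo, Jansson and Nagasawa (2020). A question remains behind the two observations. Can any method, on any model, estimate the distribution of a cube root estimator without making a faster estimator available? If not, how is the accuracy of the one tied to the speed of the other?

Earlier work points towards a negative answer to the first question. Beran (1997) related bootstrap consistency to regularity in parametric models. Pfanzagl (2000) showed, under conditions on a nonparametric model, that rate optimal estimators cannot have a locally uniform limit law. Leeb and Pötscher (2006) proved that certain distributions arising after model selection cannot be estimated uniformly. Closest to our subject, Banerjee, Durot and Sen (2019) showed that averaging cube root estimators over disjoint blocks improves the rate when their bias is small, and can worsen the maximal risk otherwise; see also Shi, Lu and Song (2018). Block averaging requires control at sample sizes much smaller than $n$. It gives nothing if the bootstrap is only known to be accurate at the sample size actually used.

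Our main result concerns that one sample size. For Chernoff's estimator, on an arbitrary subset of the Lipschitz class of Condition 1 below, bootstrap accuracy $\epsilon_n$ yields an estimator with asymptotic standard deviation at most

$$
s\,n^{-1/3}\{768\log(1/\epsilon_n)\}^{-1/6}.
$$

This holds whenever $\epsilon_n\to0$ and $\epsilon_n\ge\exp(-n^{1/6})$. Throughout this range there are models on which no estimator does better. We know of no earlier sharp bound of this kind. The proof rests on the fact that the tails of the sampling distribution determine the shape of the population criterion far from its peak. The peak can then be located by matching that shape to the data.

Section 2 adapts block averaging to the bootstrap for general cube root estimators. Section 3 contains the main theorem and its consequences for basic and percentile intervals. Section 4 gives three examples. Two show that the bounds are sharp, and the third shows that a fast estimator does not suffice for a consistent bootstrap. Section 5 concludes. Two probabilistic lemmas are proved in the Appendix.

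## 2. A GENERAL BOUND FOR CUBE ROOT ESTIMATORS

Let $X_1,\dots,X_n$ be i.i.d. from $P$, with empirical distribution $\hat P_n$, and let $\hat\theta_n$ estimate $\theta_0(P)\in\mathbb R^d$. Write

$$
T_n=n^{1/3}\{\hat\theta_n-\theta_0(P)\},\qquad K_n(x,P)=P(T_n\le x),
$$

and let $\|\cdot\|$ be the supremum norm. An *estimate* $\hat K_n$ is any distribution function computed from the sample, possibly with extra randomization. This includes every bootstrap and subsampling scheme. We say that $\hat K_n$ has *accuracy $\epsilon_n$ on the models $\mathcal P_n$* if

$$
\sup_{P\in\mathcal P_n}P\{\|\hat K_n-K_n(\cdot,P)\|>\epsilon_n\}\to0 .
$$

Uniform consistency means accuracy $\epsilon_n$ for some $\epsilon_n\to0$.

The next proposition follows the argument of Banerjee, Durot and Sen (2019), with $\hat K_n$ used to remove the bias. They obtain the same exponent in terms of the order of the bias. Its optimality in our problem is proved in Section 4.

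**PROPOSITION 1.** *Let $\mathcal P$ be a fixed model on which $T_n=O_P(1)$ uniformly.*

*(a) If some $\hat K_n$ is uniformly consistent on $\mathcal P$, then $\theta_0(P)$ can be estimated with error $o_P(n^{-1/3})$ uniformly on $\mathcal P$.*

*(b) If $\|\hat K_n-K_n(\cdot,P)\|=O_P(n^{-\kappa})$ uniformly on $\mathcal P$, with $\kappa>0$, then $\theta_0(P)$ can be estimated with error $O_P(n^{-(1+3\kappa)/(3+6\kappa)})$ uniformly on $\mathcal P$.*

*Proof:* Treating each coordinate separately, take $d=1$. For a distribution function $G$, let $\mu(G)$ be the zero of the strictly decreasing function $\Psi_G(y)=\int\arctan(x-y)\,dG(x)$. Integration by parts gives $\|\Psi_G-\Psi_{G'}\|\le\pi\|G-G'\|$.

For $G=K_m(\cdot,P)$ and $m$ large, tightness gives constants with $|\mu(G)|\le C$ and $-\Psi_G'\ge c>0$ on $[-C-1,C+1]$. Hence $|\mu(G')-\mu(G)|\le\pi\|G-G'\|/c$ whenever the right side is less than one.

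Split the sample into $k=\lfloor n/m\rfloor$ blocks of size $m$. Let $\hat G$ be the empirical distribution function of the $k$ values of $m^{1/3}\hat\theta_m$, and compute $\hat K_m$ from the first block. After translation by $m^{1/3}\theta_0(P)$, the function $\hat G$ is within $O_P(k^{-1/2})$ of $K_m(\cdot,P)$. If $\hat K_m$ has error $O_P(\epsilon_m)$, $\epsilon_m\to0$ and $m,k\to\infty$, it follows that

$$
m^{-1/3}\{\mu(\hat G)-\mu(\hat K_m)\}-\theta_0(P)=O_P\{m^{-1/3}(\epsilon_m+k^{-1/2})\}.
$$

The rate on the right is of order $n^{-1/3}(k^{1/3}\epsilon_m+k^{-1/6})$. Letting $k\to\infty$ slowly gives (a). Taking $m\asymp n^{1/(1+2\kappa)}$ gives (b). ∎

## 3. CHERNOFF'S MODAL ESTIMATOR AT A SINGLE SAMPLE SIZE

Fix a half-width $w>0$ and put $M_P(\theta)=P[\theta-w,\theta+w]$. From now on $\hat\theta_n$ is the smallest maximizer of $M_{\hat P_n}$.

**Condition 1.** *Given positive constants $s,b,\eta$, the class $\mathcal D=\mathcal D(s,b,\eta)$ consists of the distributions $P$ such that:*

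*(i) $P$ has a density $p$ with Lipschitz constant at most $b$;*

*(ii) $M_P$ has a maximizer $\theta_0=\theta_0(P)$, and $M_P(\theta)\le M_P(\theta_0)-1/b$ when $|\theta-\theta_0|\ge\eta$;*

*(iii) $\sigma_P^2:=p(\theta_0+w)+p(\theta_0-w)\ge1/b$;*

*(iv) $-M_P''\ge2\sigma_Ps^{-3/2}$ almost everywhere on $[\theta_0-\eta,\theta_0+\eta]$.*

The maximizer is unique and the class is translation invariant. No symmetry is assumed, and $T_n$ need not have a limit law.

To interpret $s$, suppose that $p$ is continuously differentiable near $\theta_0\pm w$. Then $T_n$ converges in law to $s_P\arg\max_t\{W(t)-t^2\}$, where $W$ is a standard two-sided Brownian motion and $s_P=\{2\sigma_P/|M_P''(\theta_0)|\}^{2/3}$ (Chernoff, 1964; Kim and Pollard, 1990). Part (iv) gives $s_P\le s$.

We consider accuracies

$$
\epsilon_n=e^{-L_n},\qquad L_n\to\infty,\qquad L_n\le n^{1/6},\tag{1}
$$

and set

$$
\rho_n(s)=s\,n^{-1/3}(768L_n)^{-1/6}.
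$$

In this section $n$ may run through any infinite set of integers, however sparse.

**THEOREM 1.** *Assume (1). From the sample and any estimate $\hat K_n$ one can construct a random distribution $\tilde P_n\in\mathcal D$ with the following property. Whenever $\hat K_n$ has accuracy $\epsilon_n$ on models $\mathcal P_n\subset\mathcal D$:*

*(a) the bootstrap estimate $K_n(\cdot,\tilde P_n)$ has accuracy $3\epsilon_n$ on $\mathcal P_n$;*

*(b) there are constants $0<\tau_n(P)\le\{1+o(1)\}\rho_n(s)$ such that*

$$
\frac{\theta_0(\tilde P_n)-\theta_0(P)}{\tau_n(P)}\to N(0,1)
$$

*in law, uniformly over $P\in\mathcal P_n$.*

The construction uses $\mathcal D$ and $\epsilon_n$ but not $\mathcal P_n$. The conclusion therefore also holds at each individual $P\in\mathcal D$ where $\hat K_n$ has accuracy $\epsilon_n$. By contraposition, we obtain a lower bound for all resampling methods.

**COROLLARY 1.** *Let $\mathcal P_n\subset\mathcal D$, assume (1), and let $\Phi$ be the standard normal distribution function. If, for some $z>0$,*

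$$
\limsup_n\ \inf_{\check\theta_n}\ \sup_{P\in\mathcal P_n}P\{|\check\theta_n-\theta_0(P)|>z\rho_n(s)\}>2\{1-\Phi(z)\},
$$

*then no estimate has accuracy $\epsilon_n$ on $\mathcal P_n$. Moreover, if no estimator has error $o_P(n^{-1/3})$ uniformly on $\mathcal P_n$, then no estimate of $K_n$ is uniformly consistent there.*

Theorem 1 also shows that any consistent method can be turned into one that displays the contrast found by Léger and MacGibbon. Write $\tilde q(u)=K_n^{-1}(u,\tilde P_n)$. The basic and percentile intervals of nominal level $1-2\alpha$ are, respectively,

$$
\hat\theta_n-n^{-1/3}[\tilde q(\alpha),\tilde q(1-\alpha)]
\quad\text{and}\quad
\theta_0(\tilde P_n)+n^{-1/3}[\tilde q(\alpha),\tilde q(1-\alpha)].
$$

**COROLLARY 2.** *Assume (1) and let $\hat K_n$ have accuracy $\epsilon_n$ on $\mathcal P_n\subset\mathcal D$. For $0<\alpha<1/2$, the coverage of the basic interval tends to $1-2\alpha$ uniformly on $\mathcal P_n$. There is an $\alpha_0>0$, depending only on $\mathcal D$, such that for $0<\alpha\le\alpha_0$ the coverage of the percentile interval tends to one uniformly on $\mathcal P_n$. If $\mathcal P_n=\{P\}$ and $p$ is continuously differentiable near $\theta_0\pm w$, the latter holds for every $\alpha\in(0,1/2)$.*

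The proofs use three lemmas. Constants $c,C>0$ may change from line to line. They, and the meaning of "large $n$", do not depend on $P\in\mathcal D$. Suppressing the dependence of $f_P$ and $I_P$ on $n$, define

$$
\begin{aligned}
Z_n(t)&=n^{2/3}\sigma_P^{-1}\{M_{\hat P_n}(\theta_0+tn^{-1/3})-M_{\hat P_n}(\theta_0)\},\\
f_P(t)&=n^{2/3}\sigma_P^{-1}\{M_P(\theta_0+tn^{-1/3})-M_P(\theta_0)\},\\
I_P(t)&=\frac12\Big|\int_0^tf_P'(v)^2\,dv\Big| .
\end{aligned}
$$

Thus $T_n$ is the smallest maximizer of $Z_n$. Put $a=2s^{-3/2}$ and $B=2b^{3/2}$. For $|t|\le\eta n^{1/3}$,

$$
f_P(0)=f_P'(0)=0,\qquad a\le-f_P''\le B\ \text{ a.e.},\qquad \frac{a^2|t|^3}{6}\le I_P(t)\le\frac{B^2|t|^3}{6}.\tag{2}
$$

Let $N=n^{1/16}$ and $\delta_n=\exp(-2n^{1/6})$.

**Lemma 1.** *For large $n$ and each $P\in\mathcal D$, the sample can be constructed together with a standard two-sided Brownian motion $W$ so that, with probability at least $1-\delta_n$,*

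$$
|T_n|\le N\quad\text{and}\quad\sup_{|t|\le N}|Z_n(t)-f_P(t)-W(t)|\le1 .
$$

**Lemma 2.** *For large $n$, all $P\in\mathcal D$ and $1\le r\le N-1$,*

$$
e^{-I_P(r)-Cr}-\delta_n\le P(T_n>r)\le e^{-I_P(r)+Cr}+\delta_n .
$$

*The same bounds hold for $P(T_n<-r)$ with $I_P(-r)$ in place of $I_P(r)$. In particular, $T_n=O_P(1)$ uniformly on $\mathcal D$.*

Both are proved in the Appendix. For Brownian motion with parabolic drift, Groeneboom (1989) gives the exact tail. Here we need bounds that are uniform over the drifts in (2), so that we can invert them. That the law of a maximizer can determine the mean of the criterion is familiar from discrete choice theory (Hotz and Miller, 1993). The next lemma is a quantitative statement of this type.

Write $L=L_n$, $R=L^{1/3}$ and $\ell=L-\sqrt L$. Define $r_P^+,r_P^->0$ by $I_P(r_P^+)=I_P(-r_P^-)=\ell$. By (1) and (2), $r_P^\pm\asymp R=o(N)$.

**Lemma 3.** *Assume (1) and let $n$ be large. If $P,Q\in\mathcal D$ and $\|K_n(\cdot,P)-K_n(\cdot,Q)\|\le3\epsilon_n$, then $|r_P^\pm-r_Q^\pm|\le C$, and*

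$$
|f_P-f_Q|+|f_P'-f_Q'|\le C\log L\quad\text{on }[-\max(r_P^-,r_Q^-),\ \max(r_P^+,r_Q^+)].
$$

*Proof:* The two half-lines are treated alike, so consider the positive one. We may suppose that $r_P^+\le r_Q^+$. For $1\le r\le r_P^+$,

$$
e^{-I_P(r)-Cr}\ge\epsilon_n\exp\{\sqrt L-O(R)\}\ge10\epsilon_n .
$$

Since $\delta_n\le\epsilon_n$, Lemma 2 gives $P(T_n>r)\ge9\epsilon_n$. Hence $Q(T_n>r)\ge6\epsilon_n$, and the ratio $Q(T_n>r)/P(T_n>r)$ lies in $[2/3,4/3]$. Both probabilities are at least $6\delta_n$, so we may take logarithms in Lemma 2. With $D=I_P-I_Q$, this yields

$$
|D(r)|\le Cr,\qquad 1\le r\le r_P^+ .\tag{3}
$$

In particular $I_Q(r_Q^+)-I_Q(r_P^+)\le CR$. Between these two points $I_Q'\ge cR^2$, so $r_Q^+-r_P^+\le C/R$.

Let $h=f_P-f_Q$ and $S=(f_P'+f_Q')/2$. Then $D'=Sh'$, $|S(t)|\ge at$ and $|S'|\le B$. Integration by parts and (3) give

$$
|h(r)-h(1)|=\bigg|\Big[\frac DS\Big]_1^r+\int_1^r\frac{DS'}{S^2}\bigg|\le C(1+\log r),\qquad1\le r\le r_P^+ .
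$$

On $[0,1]$ we have $|h|\le B$. On $[r_P^+,r_Q^+]$ we have $|h'|\le CR$, so $h$ changes there by at most $C$. Thus $|h|\le C\log L$ on $[0,r_Q^+]$. The bound on $h'$ follows from the mean value theorem on unit intervals and $|h''|\le B$. ∎

*Proof of Theorem 1:* We first construct $\tilde P_n$. Choose a sequence $Q_1,Q_2,\dots$ that is dense in total variation in $\{Q\in\mathcal D:\theta_0(Q)=0\}$. By translation invariance, the functions $K_n(\cdot,Q_j)$ are dense in $\{K_n(\cdot,P):P\in\mathcal D\}$. Let $\hat Q$ be the first $Q_j$ with $\|K_n(\cdot,Q_j)-\hat K_n\|<2\epsilon_n$, or $Q_1$ if there is none. Put

$$
g=f_{\hat Q},\qquad\hat r^\pm=r_{\hat Q}^\pm,\qquad\hat A=g'(-\hat r^-)-g'(\hat r^+)>0 .
$$

With $v=n^{-1/4}$, define

$$
\hat\sigma^2=\frac1{2v}\hat P_n\big\{x:\big||x-\hat\theta_n|-w\big|\le v\big\},
$$

which is positive because $\hat\theta_n+w$ is an observation. Finally set

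$$
H_n=\frac{n^{2/3}}{\hat\sigma}\big\{M_{\hat P_n}(\hat\theta_n+\hat r^+n^{-1/3})-M_{\hat P_n}(\hat\theta_n-\hat r^-n^{-1/3})\big\},
$$

$$
\tilde\theta_n=\hat\theta_n+n^{-1/3}\,\frac{H_n-g(\hat r^+)+g(-\hat r^-)}{\hat A}.\tag{4}
$$

Let $\tilde P_n$ be the translate of $\hat Q$ by $\tilde\theta_n$, so that $\theta_0(\tilde P_n)=\tilde\theta_n$.

To prove uniformity it is enough to consider an arbitrary sequence $P=P_n\in\mathcal P_n$. We work on the event $\|\hat K_n-K_n(\cdot,P)\|\le\epsilon_n$, whose probability tends to one. On it, $\|K_n(\cdot,\hat Q)-K_n(\cdot,P)\|\le3\epsilon_n$. Since $K_n(\cdot,\tilde P_n)=K_n(\cdot,\hat Q)$, this proves (a).

For (b), write $f=f_P$, $r^\pm=r_P^\pm$ and $A=f'(-r^-)-f'(r^+)\asymp R$. Lemma 3 gives $\hat r^\pm=r^\pm+O(1)$ and $\hat A=A+O(\log L)$. Because $T_n=O_P(1)$, a Taylor expansion and Lemma 3 also give

$$
f(T_n\pm\hat r^\pm)=g(\pm\hat r^\pm)+T_n\,g'(\pm\hat r^\pm)+O_P(\log L).
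$$

The points $\pm r^\pm$ are not random and $W$ has stationary increments, so $W(T_n\pm\hat r^\pm)=W(\pm r^\pm)+O_P(1)$. By Lemma 1,

$$
\begin{aligned}
Z_n(T_n+\hat r^+)-Z_n(T_n-\hat r^-)={}&g(\hat r^+)-g(-\hat r^-)-\hat AT_n\\
&+W(r^+)-W(-r^-)+O_P(\log L).
\end{aligned}\tag{5}
$$

The statistic $H_n$ is $\sigma_P/\hat\sigma$ times the left side of (5). The empirical distribution function has uniform error $O_P(n^{-1/2})$ and $p$ is Lipschitz, so

$$
\hat\sigma^2-\sigma_P^2=O_P(n^{-1/2}v^{-1}+v+n^{-1/3})=O_P(n^{-1/4}).
$$

Both sides of (5) are $O_P(R^2)=O_P(n^{1/9})$. Hence (5) remains true with $H_n$ on the left. When it is inserted in (4), the terms in $T_n$ cancel:

$$
n^{1/3}\{\tilde\theta_n-\theta_0(P)\}=\frac{W(r^+)-W(-r^-)+O_P(\log L)}{A+O(\log L)} .
$$

The Brownian increment has variance $r^++r^-\asymp L^{1/3}$. This proves asymptotic normality with

$$
\tau_n(P)=n^{-1/3}\sqrt{r^++r^-}\,/A .
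$$

It remains to bound $\tau_n(P)$. By (2), $A\ge a(r^++r^-)$, so $n^{2/3}\tau_n(P)^2\le1/(aA)$. Moreover,

$$
\ell=\frac12\int_0^{r^+}f'^2\le\frac1{2a}\int_0^{r^+}f'^2\,(-f'')=\frac{|f'(r^+)|^3}{6a},
$$

and likewise on the left. Thus $A\ge2(6a\ell)^{1/3}$, and

$$
n^2\tau_n(P)^6\le\frac1{48a^4\ell}=\frac{s^6}{768\,\ell}.
$$

Since $\ell/L\to1$, the proof is complete. ∎

*Proof of Corollary 2:* By (a), with probability tending to one,

$$
K_n^{-1}(u-3\epsilon_n,P)\le\tilde q(u)\le K_n^{-1}(u+3\epsilon_n,P),\qquad u=\alpha,\ 1-\alpha .
$$

The law of $T_n$ has no atoms, because $\hat\theta_n+w$ is an observation. The claim for the basic interval follows.

The percentile interval covers $\theta_0(P)$ exactly when

$$
-\tilde q(1-\alpha)\le n^{1/3}\{\theta_0(\tilde P_n)-\theta_0(P)\}\le-\tilde q(\alpha),
$$

and the middle term is $o_P(1)$. By Lemma 2, $P(T_n>1)$ and $P(T_n<-1)$ are at least some constant $2\alpha_0>0$. For $\alpha\le\alpha_0$ we therefore have $\tilde q(\alpha)\le-1$ and $\tilde q(1-\alpha)\ge1$ with probability tending to one. In the last case of the corollary the limit law of $T_n$ is symmetric and continuous, so the two quantiles stay away from zero, on opposite sides, for every $\alpha<1/2$. ∎

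## 4. EXAMPLES SHOWING THAT THE BOUNDS ARE SHARP

Let $P_0$ be the standard normal distribution, with density $\varphi$. Here $\sigma_{P_0}^2=2\varphi(w)$ and $-M_{P_0}''(0)=2w\varphi(w)$, so the scale of Chernoff's estimator is

$$
s_0=\{2/(w^2\varphi(w))\}^{1/3}.
$$

Fix any $s>s_0$. If $p-\varphi$ has small supremum norm and small Lipschitz constant, then $M_P$ and $M_P''$ are uniformly close to their normal counterparts. So are $\theta_0(P)$ and $\sigma_P$. We can therefore fix $b$ and $\eta$ so that $\mathcal D=\mathcal D(s,b,\eta)$ contains every density sufficiently close to $\varphi$ in this sense. This class is used throughout the section.

**THEOREM 2.** *Assume (1). For large $n$ there are models $\mathcal P_n\subset\mathcal D$ such that*

$$
\sup_{P\in\mathcal P_n}\|K_n(\cdot,P)-K_n(\cdot,P_0)\|\le\epsilon_n ,
$$

*while for all estimators $\check\theta_n$ and all $z>0$,*

$$
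\liminf_n\sup_{P\in\mathcal P_n}P\{|\check\theta_n-\theta_0(P)|>z\rho_n(s_0)\}\ge2\{1-\Phi(z)\}.
$$

Resampling from a normal law with unit variance thus has accuracy $\epsilon_n$ on these models. Since $s$ may be arbitrarily close to $s_0$, the constant 768 in Theorem 1 cannot be increased for any sequence satisfying (1).

**THEOREM 3.** *For every $\kappa>0$ there are a fixed model $\mathcal P\subset\mathcal D$ and a constant $c>0$ such that*

$$
\sup_{P\in\mathcal P}\|K_n(\cdot,P)-K_n(\cdot,P_0)\|=O(n^{-\kappa}),
$$

*while*

$$
\liminf_n\ \inf_{\check\theta_n}\ \sup_{P\in\mathcal P}P\big\{|\check\theta_n-\theta_0(P)|\ge c\,n^{-(1+3\kappa)/(3+6\kappa)}\big\}>0 .
$$

The rate in Proposition 1(b) therefore cannot be improved, even by a logarithmic factor.

**THEOREM 4.** *There is a $c_0>0$ such that, for every sequence of estimates $\hat K_n$, some $P\in\mathcal D$ satisfies*

$$
\limsup_nP\{\|\hat K_n-K_n(\cdot,P)\|>c_0\}\ge c_0
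$$

*and has a symmetric unimodal density equal to $\varphi$ near zero.*

At this $P$ the sample median estimates $\theta_0(P)$ at the rate $n^{-1/2}$. A fast estimator is thus necessary but not sufficient for a consistent bootstrap. In particular, the smoothness assumption (P3) in Theorem 2 of Léger and MacGibbon cannot be weakened to a Lipschitz density, whatever resampling scheme is used.

Theorems 2 and 3 use the same perturbation. It shifts the normal density by $\Delta$ near the two ends of the window. Let $0<u\le w/4$ and $0<\gamma\le1$. Let $\chi$ be the even function that equals 1 when $||x|-w|\le u$, equals 0 when $||x|-w|\ge(1+\gamma)u$, and is linear in between. Fix a smooth probability density $\zeta$ supported in $[-w/4,w/4]$, and put

$$
p_\Delta(x)=\varphi(x)+\chi(x)\{\varphi(x-\Delta)-\varphi(x)\}-m_\Delta\zeta(x),
$$

where $m_\Delta$ makes the integral equal to one. Since $\chi$ is even, $m_\Delta=O(u\Delta^2)$. Consequently

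$$
p_\Delta(x)/\varphi(x)-1=\Delta x\chi(x)+O(\Delta^2)\{\chi(x)+u\zeta(x)\}.\tag{6}
$$

Suppose that $u\to0$ and $\Delta/(\gamma u)\to0$. The supremum norm and the Lipschitz constant of $p_\Delta-\varphi$ then tend to zero. Hence $p_\Delta$ is eventually the density of some $P_\Delta\in\mathcal D$. It equals $\varphi(\cdot-\Delta)$ near $\Delta\pm w$, so $M_{P_\Delta}'(\Delta)=0$ and $\theta_0(P_\Delta)=\Delta$.

We write $T_n^{(r)}$ for the smallest maximizer of $Z_n$ on $[-r,r]$. It equals $T_n$ when $|T_n|\le r$. It depends only on those $X_i-\theta_0(P)$ that lie within $rn^{-1/3}$ of $\pm w$.

*Proof of Theorem 2:* Take

$$
\gamma=L^{-1/4},\qquad r=(1+\gamma)s_0(3L/2)^{1/3},\qquad u=(r+1)n^{-1/3},
$$

and let $\mathcal P_n=\{P_\Delta:|\Delta|\le n^{-1/3}\}$. Then $|\Delta|/(\gamma u)=O(L^{-1/12})$, and $u=o(\gamma)$ by (1).

Within $rn^{-1/3}$ of $\pm w$, the density of $X_i-\Delta$ under $P_\Delta$ is exactly $\varphi$. The law of $T_n^{(r)}$ therefore does not depend on $\Delta$. For the same reason,

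$$
I_{P_\Delta}(\pm r)=I_{P_0}(r)=\tfrac23(r/s_0)^3\{1+O(u)\}\ge L+2L^{3/4}
$$

for large $n$. Lemma 2 now gives

$$
\|K_n(\cdot,P_\Delta)-K_n(\cdot,P_0)\|\le P_\Delta(|T_n|>r)+P_0(|T_n|>r)\le4e^{-L-L^{3/4}}+4\delta_n\le\epsilon_n .
$$

Write $\rho=\rho_n(s_0)$. Using $4w^2\varphi(w)=8s_0^{-3}$ and $768=8^3\cdot3/2$, we find

$$
n\rho^2\int x^2\chi(x)^2\varphi(x)\,dx\sim4w^2\varphi(w)\,nu\rho^2\to1 .
$$

Hence $S_n=\rho\sum_iX_i\chi(X_i)$ is asymptotically standard normal under $P_0$.

Fix $h\in\mathbb R$. Then $P_{h\rho}\in\mathcal P_n$ for large $n$. The function $d_n=p_{h\rho}/\varphi-1$ has mean zero under $P_0$. By (6), $\|d_n\|\to0$ and

$$
n\int\{d_n(x)-h\rho x\chi(x)\}^2\varphi(x)\,dx=O(nu\rho^4)\to0 .
$$

Expanding the logarithm gives

$$
\sum_i\log\{1+d_n(X_i)\}=hS_n-h^2/2+o_{P_0}(1).
$$

The experiment is thus locally asymptotically normal with unit information, and $\theta_0(P_{h\rho})/\rho=h$. The Hájek–Le Cam minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the limiting maximal risk below by the expected loss of a standard normal variable, for every subconvex loss. The loss $1\{|x|>z\}$ gives the result. ∎

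*Proof of Theorem 3:* Put $\nu=1+3\kappa$; constants may now depend on $\kappa$. Let $\mathcal P$ be the set of $P\in\mathcal D$ with

$$
|p(\theta_0(P)+x)-\varphi(x)|\le\big||x|-w\big|^\nu\quad\text{for all }x .\tag{7}
$$

For the lower bound take $\gamma=1$, $u=n^{-1/(2\nu+1)}$ and $\Delta=2cu^\nu$. For $P_\Delta$, the left side of (7) vanishes when $||x|-w|\le u/2$ and is $O(\Delta)$ everywhere. Thus $P_\Delta\in\mathcal P$ if $c$ is small and $n$ is large.

By (6), the chi-squared divergence of $P_\Delta$ from $P_0$ is $O(u\Delta^2)=O(1/n)$. The divergence of the product measures is therefore bounded. So the two error probabilities of any test between them have a sum bounded away from zero. The parameters differ by $\Delta$, and $\nu/(2\nu+1)=(1+3\kappa)/(3+6\kappa)$. This proves the lower bound.

For the upper bound let $P\in\mathcal P$, translated so that $\theta_0(P)=0$. Put $J=\lceil\log n\rceil$. For $1\le j\le J$, replace each observation farther than $jn^{-1/3}$ from $\pm w$ by a common symbol. Let $d_j$ be the $L^2$ distance between the square roots of the densities of the censored samples under $P$ and $P_0$. By (7) and the subadditivity of squared Hellinger distance,

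$$
d_j^2\le Cn(jn^{-1/3})^{2\nu+1}=Cj^{2\nu+1}n^{-2\kappa}.
$$

Fix $x$. Put $\xi_1=1\{T_n^{(1)}\le x\}$ and, for $j\ge2$,

$$
\xi_j=1\{T_n^{(j)}\le x\}-1\{T_n^{(j-1)}\le x\}.
$$

Each $\xi_j$ is a function of the $j$th censored sample, and for $j\geq2$ it vanishes unless $|T_n|>j-1$. By Lemma 2, $E\xi_j^2\le Ce^{-cj^3}$ under both laws for $j\le J$. The Cauchy–Schwarz inequality gives

$$
|E_P\xi_j-E_{P_0}\xi_j|\le d_j\big\{(E_P\xi_j^2)^{1/2}+(E_{P_0}\xi_j^2)^{1/2}\big\}\le Cn^{-\kappa}j^{\nu+1/2}e^{-cj^3/2}.
$$

Summing over $j$, the two distribution functions of $T_n^{(J)}$ differ by $O(n^{-\kappa})$. Finally, $T_n\ne T_n^{(J)}$ has probability $O(e^{-cJ^3})=o(n^{-\kappa})$ under both laws. ∎

*Proof of Theorem 4:* Let $\psi\not\equiv0$ be smooth, odd, supported in $\{1\le|x|\le2\}$ and nonpositive on $[1,2]$. For a constant $\Lambda\ge1$ to be chosen, put $n_j=8^j$ and $u_j=\Lambda n_j^{-1/3}$. Use only the indices $j$ with $u_j\le w/4$. For a sequence $\omega$ of zeros and ones, let

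$$
p^\omega(x)=\varphi(x)+\sum_j\omega_ju_j\,\psi\Big(\frac{|x|-w}{u_j}\Big).
$$

The summands have integral zero and non-overlapping supports. Take $\|\psi'\|$ small, independently of $\Lambda$. Every $p^\omega$ is then a symmetric unimodal density whose law $P^\omega$ lies in $\mathcal D$, with $\theta_0=0$ and $\sigma_{P^\omega}=\sigma_{P_0}$.

At sample size $n_j$, switching $\omega_j$ from 0 to 1 adds $2\Lambda\psi(t/\Lambda)/\sigma_{P_0}\le0$ to $f_{P^\omega}'(t)\le0$ on $[0,2\Lambda]$. This raises $I_{P^\omega}(2\Lambda)$ by at least $c\Lambda^3$. By Lemma 2 and (2), it lowers the probability of $\{T_{n_j}>2\Lambda\}$ by at least

$$
e^{-4B^2\Lambda^3/3}\big(e^{-2C\Lambda}-e^{2C\Lambda-c\Lambda^3}\big)-2\delta_{n_j},
$$

where $c$ and $C$ do not depend on $\Lambda$. Fix $\Lambda$ with $c\Lambda^2>4C$. For large $j$ this quantity exceeds some $3c_1>0$, whatever the other coordinates of $\omega$.

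The chi-squared divergence between the two densities is $O(u_j^3)=O(1/n_j)$. No function is within $c_1$ of both sampling distributions. The testing bound used above therefore shows that the two probabilities of the event

$$
\|\hat K_{n_j}-K_{n_j}(\cdot,P^\omega)\|>c_1
$$

sum to at least some $2c_2>0$. Now let the $\omega_j$ be independent fair coin tosses. For all large $j$, the probability of this event has mean at least $c_2$. By the reverse Fatou lemma, its upper limit is at least $c_2$ for some $\omega$. Take $c_0=\min(c_1,c_2)$. ∎

## 5. CONCLUSION

The fast estimator in the construction of Léger and MacGibbon reflects a general constraint. Within the class of Condition 1, every uniformly consistent estimate of the distribution of Chernoff's estimator can be replaced by a bootstrap from a distribution whose parameter converges faster than $n^{-1/3}$. Theorems 1 and 2 give the exact gain guaranteed by accuracy at one sample size, in the range (1). Proposition 1 and Theorem 3 give the exact rate guaranteed by polynomial accuracy at all sample sizes.

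The sharp constant has been proved only for Chernoff's estimator. For multivariate estimators such as the least median of squares, we have only Proposition 1. Our bounds concern estimation of the whole sampling distribution, and they do not exclude conservative confidence intervals of length $O_P(n^{-1/3})$.

## APPENDIX

*Proof of Lemma 1:* Let $F$ and $\hat F_n$ be the distribution functions of $P$ and $\hat P_n$. Komlós, Major and Tusnády (1975) construct the sample and a Brownian bridge $\beta^\circ$ so that, with absolute constants and for all $x>0$,

$$
P\big\{\|n(\hat F_n-F)-\sqrt n\,\beta^\circ(F)\|>C_1\log n+x\big\}\le C_2e^{-C_3x}.
$$

Write $\beta^\circ(y)=\beta(y)-y\beta(1)$ with $\beta$ a Brownian motion, and let $x_n=3n^{1/6}$. For a suitable $C$ and large $n$, the following hold outside an event of probability at most $\delta_n$:

$$
\|\hat F_n-F-n^{-1/2}\beta^\circ(F)\|\le Cx_n/n,\tag{8}
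$$

$$
|\beta(y)-\beta(y')|\le C\{x_n(|y-y'|+1/n)\}^{1/2}\quad\text{for all }y,y'\in[0,1].\tag{9}
$$

Here (9) follows from the reflection principle and a union bound over a grid of mesh $1/n$. It implies the same bound for $\beta^\circ$ with a larger $C$. Since $F$ is continuous, (8) also holds for left limits.

Put $\sigma=\sigma_P$, $u=tn^{-1/3}$ and $y_\pm=F(\theta_0\pm w)$. By (8), uniformly in $t$,

$$
\begin{aligned}
Z_n(t)-f_P(t)=\frac{n^{1/6}}\sigma\big\{&\beta^\circ(F(\theta_0+w+u))-\beta^\circ(y_+)\\
&-\beta^\circ(F(\theta_0-w+u))+\beta^\circ(y_-)\big\}+O(n^{-1/6}).
\end{aligned}\tag{10}
$$

As $M_P'(\theta_0)=0$, we have $p(\theta_0\pm w)=\sigma^2/2$. Therefore

$$
F(\theta_0\pm w+u)=y_\pm+\sigma^2u/2+O(u^2).
$$

Condition 1 keeps $y_-$, $y_+-y_-$ and $1-y_+$ bounded away from zero. For large $n$, the process

$$
W(t)=\frac{n^{1/6}}\sigma\big\{\beta(y_++\sigma^2u/2)-\beta(y_+)-\beta(y_-+\sigma^2u/2)+\beta(y_-)\big\}
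$$

is thus a standard two-sided Brownian motion on $[-N,N]$. Extend it independently to the whole line. By (9) and (10),

$$
\sup_{|t|\le N}|Z_n-f_P-W|\le Cn^{1/6}x_n^{1/2}(Nn^{-1/3}+n^{-1/2})+O(n^{-1/6})=O(n^{-1/48}).
$$

For $|t|>N$, put $\bar t=\min(|t|,n^{1/3})$. Since $p\le\sqrt b$, (9) and (10) give $|Z_n(t)-f_P(t)|\le C(x_n\bar t\,)^{1/2}$. Condition 1 gives $f_P(t)\le-c\bar t^{\,2}$. Because $x_n=o(N^3)$, we have $Z_n(t)<0=Z_n(0)$ for all $|t|>N$. Hence $|T_n|\le N$. ∎

*Proof of Lemma 2:* We treat the right tail; the left is handled by reflection. Write $f=f_P$, $I=I_P(r)$ and $Y=f+W$.

*Upper bound.* Let $\lambda=-f'(r)\le Br$ and

$$
G=\sup_{v\ge0}\{W(r+v)-W(r)-\lambda v\}.
$$

This variable is exponential with rate $2\lambda$, so $Ee^{\lambda G}=2$. It is independent of $W$ on $[0,r]$.

Suppose that $T_n>r$ and that the event of Lemma 1 occurs. Concavity of $f$ gives $Y(T_n)\le Y(r)+G$. Also $Y(T_n)\ge Y(t)-2$ for $0\le t\le r$. Hence $Y(r)-Y(t)+G+2\ge0$ on $[0,r]$. Integrating against the positive measure $-f''(t)\,dt$, whose mass is $\lambda$, we get

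$$
-\int_0^rf'\,dY+\lambda G+2\lambda\ge0 .
$$

The first term is normal with mean $-2I$ and variance $2I$, so its exponential has mean $e^{-I}$. By Markov's inequality, the last event has probability at most $2e^{2\lambda-I}\le e^{-I+Cr}$.

*Lower bound.* Consider the independent events

$$
E_1=\Big\{\sup_{[-N,0]}Y\le1\Big\},\quad E_2=\Big\{\sup_{[0,r]}|Y|\le1\Big\},\quad E_3=\{Y(r+1/r)-Y(r)>4\}.
$$

On their intersection, $Y(r+1/r)>\sup_{[-N,r]}Y+2$. Together with the event of Lemma 1, this forces $T_n>r$.

Since $Y(t)\le W(t)-at^2/2$, we have $P(E_1)\ge c$. The Cameron–Martin formula and the symmetry of $W$ give

$$
P(E_2)=e^{-I}E\Big[e^{\int_0^rf'dW};\ \sup_{[0,r]}|W|\le1\Big]\ge e^{-I}P\Big(\sup_{[0,r]}|W|\le1\Big)\ge e^{-I-Cr}.
$$

The increment in $E_3$ has variance $1/r$ and mean at least $-2B$. Therefore

$$
P(E_3)\ge1-\Phi\{(4+2B)\sqrt r\}\ge e^{-Cr}.
$$

Multiplying the three bounds and subtracting $\delta_n$ completes the proof. ∎
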